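# GAP-FREE RECOVERY OF INVARIANT FLAGS FROM A SINGLE TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic mode decomposition (DMD) sorts the modes of a system by how long they persist. The outcome is a flag of invariant subspaces, and recent work compares systems through these flags. Existing theory ties a fitted flag to the true one only when decay rates are separated by more than the sampling error, which rarely holds in high dimension. We remove this condition. We weight each level of the flag by the drop in eigenvalue modulus that follows it, and prove that unmodified DMD recovers all levels at once. From one trajectory of length $T$ of a $d$-dimensional linear Gaussian system with eigenvector condition number $\kappa$, the error is $\kappa^2\sqrt{d/T}$ up to logarithms. No spectral gap or mixing is assumed, and a minimax lower bound matches this rate in $\kappa$, $d$ and $T$. The proof rests on two results. The first is a dimension-free perturbation theorem for flags that holds through decay-time crossings and depends only logarithmically on the conditioning of the perturbed operator. The second shows that DMD fitted to noisy data has polynomially conditioned eigenvectors, even with nonlinear dynamics, control inputs and principal component truncation.

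## 1 INTRODUCTION

Simulation ensembles in climate science, fluid dynamics and neuroscience are often summarized by fitting a linear operator to each member and reading off its slow and fast modes (Schmid, 2010; Proctor et al., 2016). *Comparing Dynamical Operators with Flags* (Anonymous, 2026) gives this practice a geometric form. Building on Drmač & Mezić (2026), it nests the invariant subspaces of each fitted operator by decay time and compares the resulting flags with a chordal distance $d_{\mathcal{FL}}$. The aim is to decide which realizations share their dynamics. This presupposes an answer to a statistical question: *when does the flag fitted to a finite record resemble the flag of the system that produced it?*

That paper proves stability for perturbations that preserve the signature of the flag and have Frobenius norm small relative to every modulus gap. It leaves signature changes open. Yet they are typical, and signatures vary even among members of one climate model in its own experiments. With order $d$ distinct moduli, the smallest gap is $O(1/d)$, while the fitting error is typically of order $d/\sqrt T$. For the full flag, the gap hypothesis therefore requires $T\gtrsim d^4$.

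Other guarantees for non-normal operators also need separation. This includes the perturbation theory of invariant subspaces (Stewart, 1973; Lyu & Wang, 2022) and learning rates for Koopman eigenfunctions and spectral projectors (Kostic et al., 2023; Germain et al., 2026). Wormell (2026) counts fitted eigenvalues inside contours that avoid the true spectrum. The error of the fitted *operator* is well understood (Simchowitz et al., 2018). The difficulty is the passage from the operator to its modes.

For symmetric matrices, that passage can be made without gaps by cutting the two spectra at different thresholds (Davis & Kahan, 1970; Allen-Zhu & Li, 2016). For non-normal matrices, the same argument loses the product of the two eigenvector condition numbers. One of them belongs to the fitted operator, and it should be expected to grow like a power of $d$, as it does for Gaussian matrices (Chalker & Mehlig, 1998). To our knowledge, not even a polynomial bound was available for DMD. The bounds of Banks et al. (2020; 2021) and Jain et al. (2021) require independent noise in the matrix entries.

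**Contributions.** (1) We prove that weighted flags are stable under perturbations of any size, with no gap, no condition on signatures and no dimension factor. The condition number of the perturbed operator enters only through its logarithm (Thm. 1). (2) We prove that this condition number is polynomially bounded for DMD on noisy data (Thm. 2). (3) We deduce our main result: DMD recovers the entire weighted flag from a trajectory of length nearly linear in $d$, at the minimax rate up to logarithms (Thms. 3 and 4).

We develop the tools in sec. 2 and the statistical guarantees in sec. 3. The appendices contain complete proofs of the results sketched in the main text.

## 2 METHODS

We write $\|\cdot\|_2$ for the spectral norm and $\operatorname{cond}(S)$ for the ratio of the extreme singular values of $S$. We set
$$\kappa(A)=\min\{\operatorname{cond}(S): S^{-1}AS\text{ is diagonal over }\mathbb C\},$$
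with $\kappa(A)=\infty$ if $A$ is defective or undefined. Unless stated otherwise, $C$ and $c$ denote positive absolute constants.

### 2.1 OPERATORS FROM DATA

A *record* is a matrix $X=[x_1,\dots,x_n]\in\mathbb R^{D\times n}$. Let $U\in\mathbb R^{D\times d}$ have orthonormal columns and be a measurable function of $XX^\top$. Examples are $U=I$ and the leading $d$ principal directions (EOFs). Put $Z=U^\top X$ and assume that it has rank $d$.

Fix a lag $\tau\ge1$, let $T=n-\tau$, and fix deterministic controls $y_1,\dots,y_T\in\mathbb R^m$, where $m=0$ is allowed. DMD with control regresses $z_{t+\tau}$ on $(z_t,y_t)$. The coefficient of $z_t$ is
$$\hat A(Z)=\Sigma_1\Sigma_0^{-1},\qquad \Sigma_0=Z_-JZ_-^\top,\qquad \Sigma_1=Z_+JZ_-^\top. \tag{1}$$
Here $Z_-$ and $Z_+$ hold the first and last $T$ columns of $Z$, and $J$ is the orthogonal projector onto the kernel of $[y_1,\dots,y_T]$. *Plain DMD* is the case $U=I$, $\tau=1$, $m=0$.

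### 2.2 THE WEIGHTED FLAG OF AN OPERATOR

Without gaps, the unweighted flag cannot be learned.

**Example 1 (A crossing).** Let $A=\operatorname{diag}(\frac12+\varepsilon,\frac12)$ and $A'=\operatorname{diag}(\frac12,\frac12+\varepsilon)$. Then $d_{\mathcal{FL}}(A,A')=1$ for every $\varepsilon>0$. Under Gaussian forcing, trajectories of any fixed length become indistinguishable as $\varepsilon\to0$. So no estimator is uniformly consistent for $d_{\mathcal{FL}}$.

The remedy is to let a level fade as its gap closes. For $\Omega\subset\mathbb C$, let $\Pi_A(\Omega)$ be the *orthogonal* projector onto the sum of the generalized eigenspaces of $A$ with eigenvalues in $\Omega$. Abbreviate $\Pi_A(r)=\Pi_A(\{|z|>r\})$.

**Definition 1 (Weighted flag).** The weighted flag of $A\in\mathbb C^{d\times d}$ is
$$H(A)=\int_0^\infty\Pi_A(r)\,dr=\sum_{j=1}^{L}(r_j-r_{j+1})\,\Pi_j .$$
Here $r_1>\dots>r_L$ are the distinct nonzero eigenvalue moduli, $r_{L+1}=0$, and $\Pi_j$ projects onto level $j$ of the persistence-ordered flag.

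**Remark 1 (What $H$ records).** The spectral projector of $H(A)$ for $(r,\infty)$ is $\Pi_A(r)$. Thus $H(A)$ encodes exactly the flag and its decay rates. To compute it, take a Schur form ordered by decreasing modulus and replace the triangular factor by the absolute value of its diagonal. No grouping tolerance is needed. The matrix itself is known: it equals $\lim_k (A^kA^{*k})^{1/2k}$ (Haagerup & Schultz, 2009; Nayak, 2023). Positive semidefinite matrices are treated as weighted flags by Buet & Pennec (2023).

### 2.3 STABILITY THROUGH CROSSINGS

**Definition 2 (Distances).** Let $H,H'$ be positive semidefinite, with spectral projectors $P_s,Q_s$ for $(s,\infty)$. Set
$$d_W=\|H-H'\|_F,\qquad d_\angle=\sup_{s>t\ge0}\,(s-t)\max\big\{\|(I-Q_t)P_s\|_2,\ \|(I-P_t)Q_s\|_2\big\}.$$
For operators, $d_W(A,B)$ and $d_\angle(A,B)$ refer to $H(A)$ and $H(B)$.

The distance $d_W$ is Euclidean, so kernel methods apply to it as they do to $d_{\mathcal{FL}}$. The quantity $d_\angle$ is a uniform error. If $d_\angle\le\varepsilon$, then every unit vector spanned by modes of one operator with moduli above $s$ lies within $\varepsilon/(s-t)$ of the span of the other's modes with moduli above $t$. Comparing dimensions shows that the $i$th largest moduli differ by at most $\varepsilon$, for every $i$.

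**Proposition 1 (Basic properties).**

(a) *In the notation of Dfn. 2,*
$$d_W^2=2\iint_{s>t\ge0}\big(\|(I-Q_t)P_s\|_F^2+\|(I-P_t)Q_s\|_F^2\big)\,ds\,dt .$$

(b) *Replacing $A,B$ by $SAS^{-1},SBS^{-1}$ multiplies $d_W$ and $d_\angle$ by at most $\operatorname{cond}(S)$.*

(c) $d_\angle(H,H')\le2d_\angle(H,H'')+2d_\angle(H'',H')$.

(d) *The map $A\mapsto H(A)$ is continuous on all of $\mathbb C^{d\times d}$.*

The proof is in sec. A.

**Theorem 1 (Gap-free stability).** *Let $A,B\in\mathbb C^{d\times d}$ be diagonalizable, and set $\mathcal L=1+\log(\kappa(A)\kappa(B))$. Then*
$$d_W(A,B)\le3\,\kappa(A)^2\sqrt{\mathcal L}\;\|A-B\|_F, \tag{2}$$
$$d_\angle(A,B)\le C\,\kappa(A)^2\,\mathcal L\;\|A-B\|_2. \tag{3}$$

*Proof sketch.* Prop. 1(b) reduces both claims to normal $A$. For (2), we bound the off-diagonal part of the Schur form of $B$. For (3), a similarity close to the identity makes the perturbation couple only nearby eigenvalues of $A$. The eigenvectors then decay exponentially along the spectrum, and logarithmically many steps of decay absorb $\kappa(B)$. Details are in sec. B. □

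**Example 2 (Sharpness).** Let $A$ be the cyclic shift on $\mathbb R^d$, and let $B$ be $A$ with its corner entry replaced by $e^{-d}$. The matrix $\operatorname{diag}(e,\dots,e^d)$ conjugates $B$ to $e^{-1}A$. Hence $H(A)=I$, $H(B)=e^{-1}I$ and $\mathcal L\le d$. Since $\|A-B\|_F<1$, the factor $\sqrt{\mathcal L}$ in (2) is necessary. Sec. D shows that the factor $\kappa(A)^2$ cannot be lowered to a smaller power in either bound.

### 2.4 DMD CONDITIONS ITSELF

To apply Thm. 1 with $B=\hat A$, any polynomial bound on $\kappa(\hat A)$ suffices. We obtain one from a weak assumption on the record.

**Definition 3 (Noisy record).** For $\Lambda\ge1$, a random record $X$ is *$\Lambda$-noisy* if, for every skew-symmetric $\Xi\in\mathbb R^{n\times n}$, the total variation distance between laws satisfies
$$\operatorname{TV}(Xe^{\Xi},X)\le\Lambda\|\Xi\|_F .$$

**Example 3.** Suppose $X$ has a locally Lipschitz density $p$, and let $\mathcal I=\mathbb E\|\nabla\log p(X)\|_F^2$. Integrating along the rotation gives
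$$\operatorname{TV}(Xe^\Xi,X)\le\|\Xi\|_F\int\|x\|_F\|\nabla p(x)\|_F\,dx\le\|\Xi\|_F\big(\mathcal I\;\mathbb E\|X\|_F^2\big)^{1/2}.$$
Any signal observed with independent $\mathcal N(0,\sigma^2)$ errors has $\mathcal I\le Dn/\sigma^2$. For $x_{t+1}=F_t(x_t)+\sigma\xi_t$, with $x_0$ fixed, $b$-Lipschitz maps $F_t$ and independent standard Gaussian $\xi_t$, differentiating the log-density gives $\mathcal I\le Dn(1+b^2)/\sigma^2$. In both cases $\Lambda$ is polynomial in the sizes and the signal-to-noise ratio.

**Theorem 2 (Self-conditioning).** *Let $X$ be $\Lambda$-noisy, let $T\ge15(d+m)+\tau$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\kappa(\hat A(Z))\le\operatorname{cond}(Z)\,(n\Lambda/\delta)^{25}.$$

*Proof sketch.* We show that an ill-conditioned eigenvalue of $\hat A$ must move quickly when some entry of $Z$ is varied. The eigenvalues are algebraic functions of low degree in each entry, so they cannot move quickly on much of any line. Rotations of the time axis leave $U$ unchanged, and this carries the argument through the truncation. Details are in sec. C. □

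The exponent is not optimized, since only the logarithm of the bound is used.

## 3 STATISTICAL GUARANTEES

### 3.1 LINEAR SYSTEMS

Let $\mathcal A(d,\kappa)$ be the set of real $d\times d$ matrices with spectral radius at most $1$ and $\kappa(A)\le\kappa$. Eigenvalues may coincide, cluster arbitrarily or lie on the unit circle. We observe $x_1,\dots,x_{T+1}$ from
$$x_0=0,\qquad x_{t+1}=Ax_t+\xi_t,\qquad \xi_t\sim\mathcal N(0,I)\text{ independent}. \tag{4}$$

**Theorem 3 (DMD recovers the whole flag).** *Let $A\in\mathcal A(d,\kappa)$, $\delta\in(0,\frac12)$ and $\ell=\log(\kappa T/\delta)$. If $T\ge Cd\ell$, then with probability at least $1-\delta$ plain DMD satisfies*
$$d_W(\hat A,A)\le C\kappa^2\,\ell\,\frac{d}{\sqrt T},\qquad d_\angle(\hat A,A)\le C\kappa^2\,\ell^{3/2}\sqrt{\frac dT}.$$

**Theorem 4 (Optimality).** *Let $d\ge4$, $\kappa\ge7$ and $T\ge\kappa^6d$. For every positive semidefinite estimator $\hat H$ based on (4),*
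$$\sup_{A\in\mathcal A(d,\kappa)}\mathbb P\Big(d_W(\hat H,H(A))\ge c\kappa^2\frac d{\sqrt T}\Big)\ge\frac12,\qquad \sup_{A\in\mathcal A(d,\kappa)}\mathbb P\Big(d_\angle(\hat H,H(A))\ge c\kappa^2\sqrt{\frac dT}\Big)\ge\frac12 .$$

*Proof sketch.* The upper bound combines Thm. 1, self-conditioning and the operator error of least squares. The lower bound applies Fano's inequality to a family with fixed spectrum whose flags move about $\kappa^2$ times faster than its operators. Details are in sec. D. □

**Remark 2 (Ensembles).** Apply Thm. 3 to $N$ realizations with $\delta/N$ in place of $\delta$, and call the resulting $d_W$ bound $\varepsilon$. With probability $1-\delta$, every entry of the fitted distance matrix is within $2\varepsilon$ of its true value. If distinct systems are more than $4\varepsilon$ apart, thresholding at $2\varepsilon$ groups the realizations exactly by system, even when their fitted signatures disagree.

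### 3.2 NONLINEAR SYSTEMS, CONTROLS AND TRUNCATION

For general records, the flag is nearly as accurate as the fitted operator, whatever the target. The target $A$ may, for instance, be the infinite-data limit of the regression.

**Corollary 1.** *Under the hypotheses of Thm. 2, let $\tilde A=U\hat A(Z)U^\top$. With probability at least $1-\delta$, every diagonalizable $A\in\mathbb R^{D\times D}$ satisfies*
$$d_W(\tilde A,A)\le C\kappa(A)^2\sqrt{\ell}\,\|\tilde A-A\|_F,\qquad d_\angle(\tilde A,A)\le C\kappa(A)^2\,\ell\,\|\tilde A-A\|_2,$$
*where $\ell=\log\big(\kappa(A)\operatorname{cond}(Z)\,n\Lambda/\delta\big)$.*

*Proof.* The matrix $\tilde A$ is orthogonally similar to $\hat A\oplus0$, so $\kappa(\tilde A)\le\kappa(\hat A)$. Apply Thms. 1 and 2. □

## 4 CONCLUSION

Crowded decay times do not prevent a timescale hierarchy from being learned. Once levels are weighted by their gaps, the flag varies stably through crossings, and DMD estimates all of it at a nearly minimax rate. The algorithm needs no modification, because the noise in the data already conditions its eigenvectors well enough.

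**Limitations and future work.** Our upper and lower bounds differ by logarithms, and the lower bound assumes $T\ge\kappa^6d$. We do not determine the best power of $\mathcal L$ in (3). The rates require a diagonalizable target. Cor. 1 transfers an operator error but does not bound it, and it uses EOFs of the whole record without subtracting the sample mean. We report no experiments.

## A PROPERTIES OF WEIGHTED FLAGS

*Proof of Prop. 1.* (a) Normal matrices $N,N'$ with orthonormal eigenpairs $(h_i,e_i)$ and $(h'_j,f_j)$ satisfy the identity of Hoffman & Wielandt (1953),
$$\|N-N'\|_F^2=\sum_{i,j}|f_j^*e_i|^2\,|h_i-h'_j|^2 . \tag{5}$$
For $H$ and $H'$, the quantity $\|(I-Q_t)P_s\|_F^2$ is the sum of $|f_j^*e_i|^2$ over $h_i>s$ and $h_j'\le t$. The region $h'_j\le t<s<h_i$ has area $\frac12(h_i-h'_j)_+^2$. Adding the symmetric term gives (a).

(b) For subspaces $\mathcal V,\mathcal W$ and their orthogonal projectors,
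$$(I-\Pi_{S\mathcal W})\Pi_{S\mathcal V}=(I-\Pi_{S\mathcal W})\,S\,(I-\Pi_{\mathcal W})\Pi_{\mathcal V}\,S^{-1}\Pi_{S\mathcal V}.$$
Indeed, $S^{-1}\Pi_{S\mathcal V}$ has range $\mathcal V$, and $(I-\Pi_{S\mathcal W})S$ annihilates $\mathcal W$. So each norm in (a) and in the definition of $d_\angle$ grows by at most $\operatorname{cond}(S)$.

(c) Let $P''$ be the spectral projector of $H''$ for $(\frac{s+t}2,\infty)$. Then $\|(I-Q_t)P_s\|_2\le\|(I-Q_t)P''\|_2+\|(I-P'')P_s\|_2$, and symmetrically.

(d) If $r>0$ is not an eigenvalue modulus of $A$, the Riesz projector for $\{|z|>r\}$ is continuous at $A$. So is the orthogonal projector onto its range. Apply dominated convergence in Dfn. 1. □

## B GAP-FREE STABILITY

The first lemma uses the balance of row and column norms in a normal matrix, an idea from Sun (1996). We apply it in a basis adapted to the eigenvector matrix of $B$.

**Lemma 1.** *Let $A$ be normal, and let $B$ be diagonalizable with eigenvalues $\mu_i$. Then*
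$$\|B\|_F^2-\sum_i|\mu_i|^2\le\big(2+2\log\kappa(B)\big)\|A-B\|_F^2 .$$

*Proof.* Put $\alpha=2+2\log\kappa(B)$. By polar decomposition, $B=PNP^{-1}$ with $N$ normal, $P$ positive definite and $\operatorname{cond}(P)=\kappa(B)$. Choose an orthonormal basis in which $P=\operatorname{diag}(e^{p_i})$, and set $v_{ij}=2(p_i-p_j)\ge2-\alpha$. The left side of the claim equals
$$\|B\|_F^2-\|N\|_F^2=\sum_{i,j}(1-e^{-v_{ij}})|B_{ij}|^2.$$

For $v\ge2-\alpha$ and $a,b\in\mathbb C$, we claim that
$$(1-e^{-v})|b|^2\le\frac{\alpha v}{\alpha+v}|b|^2\le\alpha|b-a|^2+v|a|^2. \tag{6}$$
If $v\ge0$, then $\tanh(v/2)\le v/2$ gives $1-e^{-v}\le\frac{2v}{2+v}\le\frac{\alpha v}{\alpha+v}$. If $v=-w<0$, then $\alpha\ge2+w$ gives $\frac{\alpha w}{\alpha-w}\le w+\frac{w^2}2\le e^w-1$. This proves the first inequality. In the second, the difference of the two sides is $(\alpha+v)\big|a-\frac{\alpha b}{\alpha+v}\big|^2\ge0$.

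Sum (6) with $a=A_{ij}$, $b=B_{ij}$ and $v=v_{ij}$. The term $\sum v_{ij}|A_{ij}|^2$ vanishes, because row $i$ and column $i$ of a normal matrix have equal norms. □

The second lemma combines the Fourier multipliers of Bhatia et al. (1983), the method of similar operators (Baskakov, 1983), and a decay estimate in the spirit of Combes & Thomas (1973).

**Lemma 2.** *Let $A$ be normal, let $B$ be diagonalizable, and let $\Omega_1,\Omega_2\subset\mathbb C$ be at distance at least $g>0$. Then*
$$\|\Pi_A(\Omega_1)\Pi_B(\Omega_2)\|_2\le C\,\big(1+\log\kappa(B)\big)\,\|A-B\|_2/g .$$

*Proof.* Take $A=\operatorname{diag}(\lambda_i)$, and set
$$E=B-A,\qquad\varepsilon=\|E\|_2,\qquad\nu=\lceil1+\log\kappa(B)\rceil,\qquad R=\frac g{2\nu+6}.$$

*Step 1: two multipliers.* For $f:\mathbb C\to\mathbb C$, let $f\circ W$ have entries $f(\lambda_i-\lambda_j)W_{ij}$. If $f(z)=\int e^{\mathrm i\operatorname{Re}(\bar\zeta z)}\hat f(\zeta)\,d\zeta$, then $f\circ W$ is an integral of unitary conjugates of $W$. Hence $\|f\circ W\|_2\le\|\hat f\|_{L^1}\|W\|_2$, and the same bound holds for every dilate of $f$.

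Fix a smooth $\varphi$ equal to $1$ on $|z|\le\frac12$ and to $0$ on $|z|\ge1$. Then
$$\psi(z):=\frac{1-\varphi(z)}z=\sum_{k\ge0}2^{-k}\chi(2^{-k}z),\qquad\chi(z)=\frac{\varphi(z/2)-\varphi(z)}z,$$
and $\chi$ is smooth with compact support. So there is an absolute constant $c_1\ge1$ such that the maps
$$\mathcal JW=\varphi(\cdot/R)\circ W,\qquad\mathcal SW=R^{-1}\psi(\cdot/R)\circ W$$
have norms at most $c_1$ and $c_1/R$. They satisfy $[A,\mathcal SW]=W-\mathcal JW$.

Put $\theta=2c_1\varepsilon/R$. It suffices to prove the bound $C\theta$. This is trivial if $\theta>1/(3c_1)$, so assume $\theta\le1/(3c_1)$.

*Step 2: making the perturbation local.* For $\|W\|_2\le2\varepsilon$, put $Y=-\mathcal SW$ and $E_1=\mathcal JW$. Then $\|Y\|_2\le\theta$ and $\|E_1\|_2\le2c_1\varepsilon=\theta R$. The continuous map $W\mapsto E+EY-YE_1$ takes values of norm at most $\varepsilon+3c_1\theta\varepsilon\le2\varepsilon$. By Brouwer's theorem it has a fixed point, at which
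$$B(I+Y)-(I+Y)(A+E_1)=[A,Y]+W-E_1=0 .$$
Since $\operatorname{cond}(I+Y)\le2$, we can write $A+E_1=SNS^{-1}$ with $N$ diagonal and $\operatorname{cond}(S)\le2\kappa(B)$. Moreover, $(E_1)_{ij}=0$ whenever $|\lambda_i-\lambda_j|\ge R$.

*Step 3: decay.* Let $\beta$ be a subset of the disc of radius $R$ about $z$. Put
$$F=S\,\Pi_N(\beta),\qquad P_k=\Pi_A(\{\lambda:|\lambda-z|\ge kR\}),\qquad f_k=\|P_kF\|_2 .$$
We have $(A-z)F=F(N-z)\Pi_N(\beta)-E_1F$ and $P_kE_1=P_kE_1P_{k-1}$. Multiplying the first identity by $P_k$ gives $kRf_k\le Rf_k+\theta Rf_{k-1}$. Therefore
$$f_k\le\|S\|_2\,\theta^{k-1}/(k-1)!\qquad(k\ge1). \tag{7}$$

*Step 4: summation.* Tile $\mathbb C$ by half-open squares $\beta_p$ of side $R$ centered at $Rp$, for $p\in\mathbb Z^2$. Then
$$\Pi_A(\Omega_1)\,S\,\Pi_N(\Omega_2)=\sum_{q\in\mathbb Z^2}\sum_{p\in\mathbb Z^2}\Pi_A(\Omega_1\cap\beta_{p+q})\,S\,\Pi_N(\Omega_2\cap\beta_p).$$
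For fixed $q$, the inner terms have orthogonal ranges and orthogonal row spaces. The norm of their sum is therefore the largest of their norms.

Let $j=|q|_\infty$. A term vanishes unless $2(j+1)R\ge g$, that is, unless $j\ge\nu+2$. In that case (7) applies with $k=j-1$. There are $8j$ offsets for each $j$, so
$$\|\Pi_A(\Omega_1)\,S\,\Pi_N(\Omega_2)S^{-1}\|_2\le2\kappa(B)\sum_{j\ge\nu+2}\frac{8j\,\theta^{j-2}}{(j-2)!}\le100\,\kappa(B)\,\theta^\nu\le100\,\theta .$$
The last step uses $\theta\le\frac13$ and $\nu-1\ge\log\kappa(B)$.

Every vector in the range of $\Pi_B(\Omega_2)$ has the form $(I+Y)v$ with $v=S\,\Pi_N(\Omega_2)S^{-1}v$. For such a vector,
$$\|\Pi_A(\Omega_1)(I+Y)v\|\le101\,\theta\|v\|\le152\,\theta\|(I+Y)v\|.\qquad\square$$

*Proof of Thm. 1.* Conjugate both matrices by an optimal diagonalizer of $A$. This multiplies $\|A-B\|$ and $\kappa(B)$ by at most $\kappa(A)$. Conjugating back costs another factor $\kappa(A)$, by Prop. 1(b). We may therefore assume that $A$ is normal.

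Write a Schur decomposition of $B$, ordered by decreasing modulus, as $B=N+Q$. In the Schur basis, $N$ is diagonal and $Q$ is strictly upper triangular. Then $H(B)=H(N)$ and $\|Q\|_F^2=\|B\|_F^2-\sum|\mu_i|^2$. Taking moduli of the eigenvalues can only decrease (5), so Lemma 1 gives
$$d_W(A,B)\le\|A-N\|_F\le\|A-B\|_F+\|Q\|_F\le\big(1+\sqrt{2\mathcal L}\big)\|A-B\|_F .$$
This proves (2).

Lemma 2 with $\Omega_1=\{|z|\le t\}$ and $\Omega_2=\{|z|>s\}$ bounds $(I-\Pi_A(t))\Pi_B(s)$. For the other term of $d_\angle$, note that $I-\Pi_B(t)=\Pi_{B^*}(\Omega_1)$ and $\Pi_A(s)=\Pi_{A^*}(\Omega_2)$. Apply Lemma 2 to $A^*,B^*$ with the two sets exchanged. This proves (3). □

## C CONDITIONING OF THE FITTED OPERATOR

Suppose a matrix $M$ has simple eigenvalues, with unit right and left eigenvectors $v_i,w_i$. Put $\kappa_i=1/|w_i^*v_i|$. The matrix with columns $\sqrt{\kappa_i}\,v_i$ and its inverse both have squared Frobenius norm $\sum_i\kappa_i$. Hence
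$$\kappa(M)\le\textstyle\sum_i\kappa_i. \tag{8}$$

We first treat Gaussian noise added directly to $Z$. The use of algebraic degree to bound condition numbers in probability follows the tradition of Demmel (1988).

**Lemma 3.** *Let $T\ge15(d+m)+\tau$. Let $Z=Z_0+\sigma G$, where $G\in\mathbb R^{d\times n}$ is standard Gaussian and independent of $Z_0$. For $R>0$ and $\delta\in(0,1)$,*
$$\mathbb P\Big(\|Z\|_2\le R\ \text{ and }\ \kappa(\hat A(Z))>n^9\big(R/(\sigma\delta)\big)^3\Big)\le2\delta .$$

*Proof.* Condition on $Z_0$, and put $h=\sigma\delta/n^2$.

*Step 1: the spectrum is almost surely simple.* The vectors $(\zeta^t)_{t\le T}$ with $\zeta>0$ span $\mathbb R^T$, and $\operatorname{rank}J\ge d$. Choose $\zeta_1,\dots,\zeta_d$ whose vectors have independent images under $J$. For $Z_{it}=\zeta_i^t$, the matrix $\Sigma_0$ is invertible and $\hat A=\operatorname{diag}(\zeta_i^\tau)$ has simple spectrum. So $\det\Sigma_0$ and the discriminant of $\hat A$ are nonzero rational functions of $Z$.

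*Step 2: the record satisfies no approximate recurrence.* Choose a set $\mathcal T$ of $k=3d+2m$ times in $(\tau,T]$ whose triples $\{t-\tau,t,t+\tau\}$ are disjoint. A greedy choice works, since each triple meets at most four others and $T-\tau\ge5k$.

Form the $3d\times k$ matrix with columns $(z_{t-\tau},z_t,z_{t+\tau})$, for $t\in\mathcal T$. Its rows are independent Gaussian vectors with covariance $\sigma^2I$. For each row, the other rows and the $2m$ rows formed from $(y_{t-\tau},y_t)$ span a proper subspace of $\mathbb R^k$. The row lies within $\sigma\delta/(3d)$ of that subspace with probability at most $\delta/(3d)$.

Suppose that this happens for no row, an event of probability at least $1-\delta$. Isolating the entry of $c_1,c_2,c_3$ of largest modulus gives, for all complex vectors $c_i,r_i$,
$$\sum_{t\in\mathcal T}\big|c_1^\top z_{t-\tau}+c_2^\top z_t+c_3^\top z_{t+\tau}+r_1^\top y_{t-\tau}+r_2^\top y_t\big|^2\ge h^2\max_i\|c_i\|^2. \tag{9}$$
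In particular, $\Sigma_0\succeq h^2I$. If also $\|Z\|_2\le R$, then $\|\hat A\|_2\le\|Z_+\|_2\|JZ_-^\top\Sigma_0^{-1}\|_2\le R/h$.

*Step 3: ill-conditioned eigenvalues move quickly.* Assume (9) and $\|Z\|_2\le R$. Let $\lambda$ be a simple eigenvalue of $\hat A$, with unit right and left eigenvectors $v,w$. Differentiating $\hat A\Sigma_0=\Sigma_1$ gives
$$(\mathrm d\hat A)\Sigma_0=(\mathrm dZ_+-\hat A\,\mathrm dZ_-)JZ_-^\top+(Z_+-\hat AZ_-)J\,\mathrm dZ_-^\top .$$
Put $u=\Sigma_0^{-1}v$, $a=JZ_-^\top u$ and $b^\top=w^*(Z_+-\lambda Z_-)J$. Then
$$(w^*v)\,\mathrm d\lambda=w^*(\mathrm d\hat A)v=\sum_{t=1}^T\Big[a_t\,w^*(\mathrm dz_{t+\tau}-\lambda\,\mathrm dz_t)+b_t\,u^\top\mathrm dz_t\Big].$$
For $t\in\mathcal T$, the coefficient vector of $\mathrm dz_t$ is
$$\gamma_t=(a_{t-\tau}-\lambda a_t)\bar w+b_tu .$$
By the definition of $J$, we have $a_t=u^\top z_t-r^\top y_t$ and $b_t=w^*z_{t+\tau}-\lambda w^*z_t-r'^\top y_t$, with $r,r'$ independent of $t$. Thus $u^*\gamma_t/\|u\|^2$ has the form in (9), with $c_3=\bar w$. It follows that
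$$\sum_{t\in\mathcal T}\|\gamma_t\|^2\ge h^2\|u\|^2\ge h^2/R^4 .$$
Writing $\partial_j$ for the derivatives in the $dn$ entries of $Z$, we obtain
$$1/|w^*v|\le(R^2/h)\textstyle\sum_j|\partial_j\lambda|. \tag{10}$$

*Step 4: eigenvalues have small total variation.* Let one entry $s$ of $Z$ vary, and fix the others. By Step 1, for almost every choice of the others, the eigenvalues $\lambda_i(s)$ are simple and analytic away from finitely many $s$.

Since $\hat A$ is real, $2\operatorname{Re}\lambda_i$ is an eigenvalue of $\hat A\otimes I+I\otimes\hat A$. So $\operatorname{Re}\lambda_i(s)=x$ implies
$$\det\big(2x\,\Sigma_0\otimes\Sigma_0-\Sigma_1\otimes\Sigma_0-\Sigma_0\otimes\Sigma_1\big)=0 .$$
This is a polynomial of degree at most $4d^2$ in $s$. Evaluating it where $\Sigma_0$ is invertible shows that it is nonzero for all but finitely many $x$. For those $x$, at most $4d^3$ pairs $(s,i)$ satisfy $\operatorname{Re}\lambda_i(s)=x$. The same count holds for imaginary parts, using $\hat A\otimes I-I\otimes\hat A$. By the area formula, for every $M>0$,
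$$\int_{\mathbb R}\sum_i|\lambda_i'(s)|\,\mathbf 1_{|\lambda_i(s)|\le M}\,ds\le16d^3M .$$
Each entry of $Z$ has density at most $1/\sigma$, so
$$\mathbb E\sum_{i,j}|\partial_j\lambda_i|\,\mathbf 1_{|\lambda_i|\le M}\le16d^4nM/\sigma\le n^5M/\sigma .$$

Take $M=R/h$. By Markov's inequality, the sum is at most $n^5R/(h\sigma\delta)$ with probability at least $1-\delta$. On this event, if (9) holds and $\|Z\|_2\le R$, then (8) and (10) give
$$\kappa(\hat A)\le\frac{n^5R^3}{h^2\sigma\delta}=n^9\Big(\frac R{\sigma\delta}\Big)^3.\qquad\square$$

*Proof of Thm. 2.* For invertible $M$, (1) gives $\hat A(MZ)=M\hat A(Z)M^{-1}$. For a $d$-dimensional subspace $\mathcal W\subset\mathbb R^n$, we may therefore define $K(\mathcal W)=\kappa(\hat A(W))$, where the rows of $W$ are any orthonormal basis of $\mathcal W$. The numbers $\kappa(\hat A(Z))$ and $K(\operatorname{row}Z)$ differ by a factor of at most $\operatorname{cond}(Z)$. We bound the latter.

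*Step 1: lifting to the orthogonal group.* Given $X$, draw $O$ uniformly among the $n\times n$ orthogonal matrices whose first $d$ rows span $\operatorname{row}Z$. Replacing $X$ by $Xe^\Xi$ preserves $U$ and turns the law of $O$ into that of $Oe^\Xi$. Hence $\operatorname{TV}(Oe^\Xi,O)\le\Lambda\|\Xi\|_F$. We claim that also
$$\operatorname{TV}(e^\Xi O,O)\le n^2\Lambda\|\Xi\|_F. \tag{11}$$

Suppose first that $O$ has a smooth density $q$ with respect to Haar measure. Differentiating the bound for right translations along an orthonormal basis of skew-symmetric matrices gives $\frac12\int|\nabla q|\le n^2\Lambda$, in the Frobenius metric. The curves $s\mapsto e^{s\Xi}o$ have speed $\|\Xi\|_F$, and left translations preserve Haar measure. Integrating along these curves gives (11).

In general, apply this to $O'O$, where $O'$ is independent of $O$ and has a smooth density. This product obeys the same bound for right translations. Let $O'$ concentrate at $I$, and use that total variation is lower semicontinuous under weak convergence.

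*Step 2: comparison with Gaussian noise.* Let $G\in\mathbb R^{d\times n}$ be an independent standard Gaussian matrix, and set
$$\eta=\frac{\delta^2}{3n^3\Lambda},\qquad\tilde Z=\big([I_d\ \ 0]+\eta G\big)O .$$
Given $O$, the matrix $GO$ is standard Gaussian, so Lemma 3 applies to $\tilde Z$. The event $\mathcal E=\{\|G\|_F\le n/\delta\}$ has probability at least $1-\delta$. On it, $\eta\|G\|_F\le\frac12$, so the singular values of $\tilde Z$ lie in $[\frac12,\frac32]$. With $K_0=3n^9\big(3/(2\eta\delta)\big)^3$, we get
$$\mathbb P\big(\mathcal E\text{ and }K(\operatorname{row}\tilde Z)>K_0\big)\le2\delta .$$

Fix $G=[G_1\ \ G_2]$ in $\mathcal E$. The row space of $[I_d\ \ 0]+\eta G$ is the graph of $(I+\eta G_1)^{-1}\eta G_2$, a matrix of Frobenius norm at most $2\eta\|G\|_F$. Rotating through the principal angles writes this space as $\operatorname{row}([I_d\ \ 0]e^\Xi)$ with $\|\Xi\|_F\le3\eta\|G\|_F$. So $\operatorname{row}\tilde Z$ is spanned by the first $d$ rows of $e^\Xi O$. By (11), its law given $G$ is within $3n^3\Lambda\eta/\delta=\delta$ of the law of $\operatorname{row}Z$.

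Averaging over $G$ gives $\mathbb P(K(\operatorname{row}Z)>K_0)\le4\delta$, where $K_0\le274\,n^{18}\Lambda^3\delta^{-9}$. Replace $\delta$ by $\delta/4$. Since $n\ge17$, we have $274\cdot4^9\le n^7$, and the theorem follows. □

## D MINIMAX RATES

*Proof of Thm. 3.* We use Theorem 2.1 of Simchowitz et al. (2018) with block length $1$. For model (4) with spectral radius at most $1$, put
$$\Gamma_T=\sum_{k<T}A^k(A^k)^\top,\qquad\omega=d\log(d/\delta)+\log\det\Gamma_T .$$
That theorem states that if $T\ge C\omega$, then $\|\hat A-A\|_2\le C\sqrt{\omega/T}$ with probability at least $1-\delta$. Here $\|A^k\|_2\le\kappa$, so $\omega\le3d\ell$. Thus
$$\|\hat A-A\|_2\le C\sqrt{d\ell/T},\qquad\|\hat A-A\|_F\le Cd\sqrt{\ell/T}.$$

The linear map taking the trajectory $X$ to the noise sequence has norm at most $1+\|A\|_2\le2\kappa$. So $X$ is Gaussian with covariance at least $(2\kappa)^{-2}I$, and it has the form required by Lemma 3 with $\sigma=1/(2\kappa)$. Also $\mathbb E\|X\|_F^2\le n^2d\kappa^2$, so $\|X\|_2\le n\kappa\sqrt{d/\delta}$ with probability at least $1-\delta$. Lemma 3 now gives $\log\kappa(\hat A)\le C\ell$ with probability at least $1-3\delta$. Apply Thm. 1 and replace $\delta$ by $\delta/4$. □

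*Proof of Thm. 4. Step 1: a sensitive family.* Let $b=\kappa/7\ge1$, $p=\lfloor d/4\rfloor$ and $g=1/(12b)$. Define
$$A_1=\begin{pmatrix}4&b\\0&3\end{pmatrix},\qquad A_2=\begin{pmatrix}2&b\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}\frac1{2b}&-1\\[2pt] \frac1{b^2}&-\frac1{2b}\end{pmatrix}.$$
Direct multiplication gives $VA_1-A_2V=3b^{-2}e_2e_1^\top$. For $M\in\mathbb R^{p\times p}$ with $\|M\|_2\le\frac14$, set
$$A_M=g\begin{pmatrix}A_1\otimes I&0\\3b^{-2}e_2e_1^\top\otimes M&A_2\otimes I\end{pmatrix}=W_MA_0W_M^{-1},\qquad W_M=\begin{pmatrix}I&0\\V\otimes M&I\end{pmatrix},$$
and pad $A_M$ with zeros to size $d$.

We have $\|A_M\|_2\le\frac12$ and $\|V\otimes M\|_2\le\frac12$, so $\operatorname{cond}(W_M)\le\frac94$. The matrices $A_1$ and $A_2$ share their eigenvectors, and (8) gives $\kappa(A_1)\le2\sqrt{1+b^2}\le3b$. Hence $A_M\in\mathcal A(d,\kappa)$.

For $r\in[2g,3g)$, the range of $\Pi_{A_M}(r)$ is the graph of $K=V\otimes M$. Put $K'=V\otimes M'$. For $s,t$ in this interval, the nonzero singular values of $(I-\Pi_{A_{M'}}(t))\Pi_{A_M}(s)$ are those of
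$$(I+K'K'^\top)^{-1/2}(K-K')(I+K^\top K)^{-1/2}.$$
Since $\|V\|_2\ge1$, this matrix has norm at least $\frac45\|M-M'\|$, in both the spectral and the Frobenius norm. Prop. 1(a) and Dfn. 2 give
$$d_W(A_M,A_{M'})\ge\frac{\|M-M'\|_F}{15b},\qquad d_\angle(A_M,A_{M'})\ge\frac{\|M-M'\|_2}{15b}. \tag{12}$$
On the other hand, $\|A_M-A_{M'}\|=\|M-M'\|/(4b^3)$ in both norms. The ratio is at least $4b^2/15$, which proves the claim about $\kappa(A)^2$ in Example 2.

*Step 2: a packing.* Let $G$ be a standard Gaussian $p\times p$ matrix. Since $\mathbb E\|G\|_2\le2\sqrt p$, the matrix $G/(4\sqrt p)$ lies in the spectral unit ball with probability at least $\frac12$. By Anderson's inequality and the $\chi^2$ lower tail, it lies in any given Frobenius ball of radius $c_0\sqrt p$ with probability at most $(4c_0\sqrt e)^{p^2}$. Take $c_0=1/(128\sqrt e)$. A maximal subset $\{M_i\}$ of the spectral unit ball with Frobenius separation $c_0\sqrt p$ then has at least $\frac12\,32^{p^2}\ge16^{p^2}$ elements.

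*Step 3: Fano's inequality.* Put $\theta=b^3\sqrt{p/T}\le\frac14$, and consider the systems $A^{(i)}=A_{\theta M_i}$. Each satisfies $\mathbb E\,x_tx_t^\top\preceq\frac43I$. The Kullback–Leibler divergence between the laws of two trajectories is therefore
$$\frac12\sum_{t=1}^T\mathbb E\big\|(A^{(i)}-A^{(j)})x_t\big\|^2\le T\big\|A^{(i)}-A^{(j)}\big\|_F^2\le\frac{p^2}4 .$$
By Fano's inequality, every rule for identifying $i$ errs, for some $i$, with probability at least
$$1-\frac{p^2/4+\log2}{p^2\log16}\ge\frac12 .$$

By (12), distinct systems are separated by at least $c_0b^2p/(15\sqrt T)$ in $d_W$, and by at least $c_0b^2\sqrt{p/T}/15$ in $d_\angle$. Consider the rule that selects the system nearest to $\hat H$. By the triangle inequality for $d_W$, or by Prop. 1(c) for $d_\angle$, this rule is correct whenever the error of $\hat H$ is below a quarter of the separation. Both lower bounds follow. □
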